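# The maximal symbolic controller of a linear system can have fractional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pola, Borri and Di Benedetto design a controller for a specification given by a differential equation as the non-blocking part of the exact composition of two lattice models. We ask how much of the specification this controller keeps as the state quantization $\eta$ tends to zero. We consider linear systems on $\mathbb R^n$ with contracting sampled dynamics, whose exactly trackable states span a subspace $V$ of dimension $d$, with $0<d<n$. Covering these states takes on the order of $\eta^{-d}$ cells. Under a nonresonance condition, the controller has only $O(\eta^{-d+\kappa})$ states for some $\kappa>0$. We then find the exact exponent when the slowest mode in $V$ has a simple, positive, sufficiently small eigenvalue $\lambda$ and a direction with rationally independent entries. For $\lambda$ outside a set of Hausdorff dimension zero, and input quantization $o(\eta)$, the exponent is $d-\log\rho/\log\lambda$. Here $\rho<1$ is the survival rate of an explicit autoregressive process. A nondeterministic model of the specification restores the exponent $d$.

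## 1. Introduction

Symbolic models reduce control design for incrementally stable systems to computations on finite graphs [PGT08]. In [PBD10] both the plant and the specification are differential equations. They are replaced by deterministic symbolic systems $S_p$ and $S_q$ on a lattice of mesh $2\eta$, and the controller is the non-blocking part $Nb(C^*)$ of $C^*=S_p\parallel_0S_q$. That work proves that the controller is correct and is maximal at the symbolic layer. It bounds the size by the number of lattice points, which is of order $\eta^{-n}$.

Maximality at the symbolic layer does not say which continuous trajectories are retained. Suppose the plant can reproduce a $d$-dimensional family of trajectories of the specification exactly. One would expect a fine controller to approximate this family and to have about $\eta^{-d}$ states. We show that this fails for linear systems with contracting sampled dynamics and $0<d<n$:

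- Under a nonresonance condition, which holds for almost every choice of the family, the controller retains a polynomially small fraction of the expected states (Theorem 4.4).
- Suppose the slowest tracked mode has a simple, positive, small eigenvalue $\lambda$ and a direction with rationally independent entries. For $\lambda$ outside a set of dimension zero, and finely quantized inputs, the controller has $\eta^{-s+o(1)}$ states, where $s=d-\log\rho/\log\lambda$ is not an integer (Theorem 5.8).

The mechanism is simple. Rounding pushes the symbolic specification slightly off the trackable subspace, and occasionally the plant cannot follow it. An orbit is exposed to this risk for about $\log(1/\eta)$ steps, and one failure deletes every state upstream.

Positive results on refinement are known for other schemes. Examples are completeness up to a robustness margin [Liu18, Liu21] and convergence of value functions [RR17]. They do not apply to an exact composition, whose tolerance shrinks with the mesh.

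The closest work on rounding is that of Vladimirov [Vla15], which extends results of Voevodin, and that of Guihéneuf [Gui16]. There the rounding errors of generic linear maps are shown to be independent and uniform, over a *fixed* number of steps and on average over the whole lattice. We need to count a vanishing fraction of the orbits near a subspace, over their entire lifetime. On that horizon the errors cannot be treated as independent, since there are too few initial states. We prove that the count nevertheless has the exponent that independence predicts.

The formula has the shape of the Kantz–Grassberger relation for chaotic repellers [KG85]. The main external tool is Shmerkin's theorem on self-similar measures [Shm19]. The use of summed Fourier coefficients in a large base is familiar from work on missing digits, e.g. [May19]. Notation is collected in the Appendix.

## 2. Preliminary Definitions

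### 2.1. Plant and specification

Consider the plant and the specification
$$P:\ \dot x=A_px+B_pu,\qquad Q:\ \dot x=A_qx .$$
Both have state space $X=[-1,1[^n$. The input set $U$ is bounded and contains $0$ in its interior. For a fixed sampling time $\tau$ set
$$A=e^{\tau A_p},\qquad B=\int_0^\tau e^{tA_p}B_p\,dt,\qquad F=e^{\tau A_q}.$$
Throughout the paper we assume, in the infinity norm, that
$$\|A\|<1,\qquad\|F\|<1 .$$
For linear systems, the conditions imposed on the quantization parameters in [PBD10] force these inequalities.

### 2.2. The symbolic controller

Let $\eta$ and $\mu$ be the state and input quantizations, and let $h=2\eta$. We represent the symbolic state $hk\in X$ by $k\in\mathbb Z^n$. Let $E=[-\frac12,\frac12[^n$, and let $\lfloor z\rceil$ be the integer vector with $z-\lfloor z\rceil\in E$. The symbolic systems of [PBD10] have the transitions
$$S_q:\ k\to g(k):=\lfloor Fk\rceil,\qquad S_p:\ k\to\lfloor Ak+Bu/h\rceil,\quad u\in[U]_{2\mu},$$
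provided the successor lies in $X/h$ before and after rounding.

**Definition 2.1.** A state $k$ is *matched* if $k\to g(k)$ is a transition of both $S_q$ and $S_p$. We denote by $N(\eta,\mu)$ the set of $k$ such that $g^t(k)$ is matched for all $t\ge0$.

The set $N(\eta,\mu)$ is the state set of $Nb(C^*)$. The minimal controller $C^{**}$ of [PBD10] keeps its accessible part, which is all of it when every state is initial.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}B)^\perp$ and let $M=\Pi(F-A)$. If $k$ is matched and $e=Fk-g(k)$, then projecting the inclusion $Ak+Bu/h-g(k)\in E$ gives
$$\Pi e-Mk\in\Pi\bar E. \tag{2.1}$$

## 3. Problem Statement

**Definition 3.1.** The *trackable subspace* is $V=\bigcap_{t=0}^{n-1}\ker MF^t$, and $d=\dim V$.

The subspace $V$ is $F$-invariant. It consists of the initial states from which the sampled plant, with unconstrained inputs, can reproduce the sampled specification exactly. There is a matrix $K$ with $A+BK=F$ on $V$.

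Fix $a\in\,]0,\frac12]$ so small that $K$ maps $V_a=\{x\in V:\|x\|\le a\}$ into the interior of $U$. Every state of $V_a$ is then exactly trackable with admissible inputs. The case $d=n$, i.e. $M=0$, is that of perfect model matching.

**Problem 3.2.** Let $0<d<n$. Do the states of $Nb(C^*)$ fill out $V_a$ as $\eta\to0$? What is the limit of $\log\operatorname{card}N(\eta,\mu)/\log(1/\eta)$?

We call this limit, when it exists, the *dimension* of the controller.

## 4. Loss of Trackable States

Let $D=1/(2(1-\|F\|))$. Summing the rounding errors gives
$$\|g^t(k)-F^tk\|\le D\qquad(t\ge0). \tag{4.1}$$

**Lemma 4.1.** *There is $c_0\ge1$, independent of $\eta$ and $\mu$, such that every $k\in N(\eta,\mu)$ lies within $c_0$ of $V$. In particular $\operatorname{card}N(\eta,\mu)=O(\eta^{-d})$.*

*Proof.* By (2.1) the vectors $Mg^t(k)$ are bounded. By (4.1) so are the vectors $MF^tk$. The linear map $k\mapsto(MF^tk)_{t<n}$ has kernel $V$. ∎

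**Definition 4.2.** The specification is *nonresonant* if no linear form $x\mapsto\sum_{t=0}^Tm_t\cdot F^tx$, with $m_t\in\mathbb Z^n$ not all zero, vanishes on $V$.

For $d\ge1$ this holds for almost every pair $(V,F|_V)$. Indeed, there are countably many forbidden relations, and each is an algebraic condition on the pair. None holds identically, as one sees by taking $F|_V$ scalar.

**Lemma 4.3.** *Let $0<d<n$ and let the specification be nonresonant. Given $\varrho>0$, let $H$ be the set of $x\in V$ at distance greater than $\varrho$ from every $N(\eta,\mu)$. There are $R,r>0$ such that every ball of radius $R$ in $V$ contains a ball of radius $r$ included in $H$.*

*Proof.* Take $z=(z_0,\dots,z_T)\in(\mathbb R^n/\mathbb Z^n)^{T+1}$ and $w_0\in\mathbb R^n$ with $w_0\equiv-z_0$. Define $e_t\in E$ and $w_t\in\mathbb R^n$ by
$$e_t\equiv z_{t+1}+Fw_t \pmod{\mathbb Z^n},\qquad w_{t+1}=Fw_t-e_t .$$
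Say that $z$ *blocks* $w_0$ if $\Pi e_t-Mw_t\notin\Pi\bar E$ for some $t<T$.

Suppose $x\in V$, $z_t\equiv F^tx$ and $w_0=k-x$. Then $w_t=g^t(k)-F^tx$, so $Mw_t=Mg^t(k)$, and $e_t$ is the rounding error at $g^t(k)$. By (2.1), blocking implies $k\notin N(\eta,\mu)$.

We construct one $z$, with $z_0=0$, that blocks each of the finitely many candidates $w_0\in\mathbb Z^n$ with $\|w_0\|\le\varrho+1$. We treat them in turn and spend two steps on each. Suppose $z_0,\dots,z_t$ have been chosen.

For the current candidate, the choice of $z_{t+1}$ can give $e_t$ any value in $E$. Since $M\neq0$, a nonempty open set of choices gives $Mw_{t+1}\ne0$. A nonempty compact set cannot contain a nonzero translate of itself. Hence a nonempty open set of choices of $z_{t+2}$ gives $\Pi e_{t+1}-Mw_{t+1}\notin\Pi\bar E$. In both choices we also avoid the null set on which some candidate has an error on $\partial E$.

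All errors then depend continuously on $(z,w_0)$ near the chosen values. So there is a nonempty open set $O$ in the torus whose points $z$ block every $w_0\equiv-z_0$ with $\|w_0\|\le\varrho$.

By nonresonance and Kronecker's theorem, the homomorphism $\iota(x)=(F^tx)_{t\le T}$ from $V$ to the torus has dense image. Choose $r>0$ and a nonempty open $O'$ with $O'+\iota(x)\subset O$ for $\|x\|\le r$. Finitely many sets $O'-\iota(x_i)$ cover the torus. Thus for every $x\in V$, one of the balls of radius $r$ centred at $x+x_i$ lies in $\iota^{-1}(O)\subset H$. ∎

**Theorem 4.4.** *Let $0<d<n$ and let the specification be nonresonant. There are $c,\kappa>0$ such that, for all $\eta\le1$ and all $\mu$,*
$$\operatorname{card}N(\eta,\mu)\le c\,\eta^{-d+\kappa}.$$
*If $d=1$, there is also $\varepsilon_0>0$ such that, for all small $\eta$ and all $\mu$, some point of $V_a$ is at distance at least $\varepsilon_0$ from $hN(\eta,\mu)$.*

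*Proof.* Apply Lemma 4.3 with $\varrho=c_0+D$. Put $G=F|_V$ and
$$Y=\{x\in V:\ G^tx\notin H\text{ for all }t\ge0\}.$$
By Lemma 4.1, (4.1) and the $g$-invariance of $N(\eta,\mu)$, each $k\in N(\eta,\mu)$ lies within $c_0$ of a point of $Y$. That point has norm at most $L=c_0+1/h$.

Tile $V$ by congruent small cubes, so small that every ball of radius $r$ contains one. Group them into congruent large cubes, each containing a ball of radius $R$. Call a small cube *free* if it is not included in $H$. For some $\alpha>0$, the proportion of free cubes in each large cube is at most $1-2\alpha$.

Let $\Delta$ be a small cube. The inradius of the convex set $G^{-j}\Delta$ tends to infinity with $j$. Fix $j$ so large that the large cubes meeting this set have total volume at most $(1+\alpha)\operatorname{vol}G^{-j}\Delta$. Then $G^{-j}\Delta$ meets at most $(1-\alpha)|\det G|^{-j}$ free cubes.

Let $J$ be the largest integer with $\|G^{-j}\|^J\le L$. The image under $G^{jJ}$ of the ball of radius $L$ is convex and contains a unit ball. It therefore meets at most $cL^d|\det G|^{jJ}$ small cubes. The orbit of a point of $Y$ visits only free cubes. Pulling back $J$ times, we cover $\{x\in Y:\|x\|\le L\}$ by $cL^d(1-\alpha)^J$ small cubes. Since $J$ is a positive multiple of $\log L$ up to $O(1)$, the bound follows.

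Now let $d=1$ and fix a segment $I\subset H$ of positive length. For small $\eta$, choose the largest $t\ge0$ with $hG^{-t}I\subset V_a$. This segment misses $hY$, and its length is bounded below independently of $\eta$. Its midpoint is the required point. ∎

When $d=1$, it follows that for a precision $\varepsilon<\varepsilon_0$, every sufficiently fine lattice leaves some exactly trackable initial states unserved.

## 5. The Dimension of the Symbolic Controller

### 5.1. The survival rate

We use two consequences of the Brunn–Minkowski inequality for a convex set symmetric about the origin. Among parallel sections, the central one has the largest volume. Among its intersections with translates of another symmetric convex set, the central one has the largest volume.

**Definition 5.1.** Let $e_0,e_1,\dots$ be independent and uniform on $E$, and let
$$z_0=z,\qquad z_{t+1}=Fz_t-e_t. \tag{5.1}$$
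Let $s_b(z)$ be the probability that $\Pi e_t-Mz_t\in\Pi\bar E$ for $0\le t<b$. The *survival rate* is $\rho=\lim_bs_b(0)^{1/b}$.

The surviving tuples $(z,e_0,\dots,e_{b-1})$, with $e_t\in\bar E$, form a symmetric convex set. So $s_b(z)\le s_b(0)$, and $s_b(0)$ is submultiplicative. Hence the limit exists and equals the infimum. If $d<n$, the two-step argument in Lemma 4.3 gives $s_2(0)<1$, so $\rho<1$.

For the rest of this section, fix $\gamma<1$ and a vector $v$ with rationally independent entries, normalized by $v_n=1$. We suppose that
$$\|F\|\le\gamma,\qquad v\in V,\qquad Fv=\lambda v,\qquad\lambda>0,$$
and we set $\beta=1/\lambda$. We enlarge $D$ to $1/(2(1-\gamma))$. A constant is called *uniform* if it depends only on $v$ and $\gamma$. It is essential below that such constants do not depend on $\lambda$.

### 5.2. From orbits to convex bodies

A *path* is a sequence $k_0,\dots,k_T$ in $\mathbb R^n$. Paths are indexed backwards in time: $k_{t-1}$ is the successor of $k_t$.

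Write $k_t=x_tv+y_t$, where the last entry of $y_t$ is zero, and identify $y_t$ with a vector of $\mathbb R^{n-1}$ when convenient. Put
$$r_t=x_{t-1}-\lambda x_t,\qquad\omega_t=(r_t,y_t)\in\mathbb R^n.$$
The error at step $t$ is
$$e_t=Fk_t-k_{t-1}=Fy_t-y_{t-1}-r_tv. \tag{5.2}$$
Step $t$ is *admissible* if $e_t\in\bar E$ and $\Pi e_t-My_t\in\Pi\bar E$. Since $Mv=0$, the second condition is (2.1).

Admissibility is a system of at most $n+2^n$ inequalities $|l(y_{t-1},\omega_t)|\le1$. Each form $l$ is either $f\cdot e_t$ or $f\cdot(e_t-(F-A)y_t)$. Here $f$ is a facet normal of $\bar E$ or of $\Pi\bar E$ respectively, scaled so that $\sum|f_i|=2$.

By (5.2), the norms of these forms lie between two positive uniform constants. Fix a uniform $\delta\le\frac12$ such that $|l|\le\frac12$ whenever $\|y_{t-1}\|,\|\omega_t\|\le\delta$. With the uniform constant $c_1=(1+\|v\|)(2D+2)+1$, we also have
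$$\operatorname{dist}(k_t,\mathbb Rv)\le2D+2\ \text{ and }\ e_t\in\bar E\quad\Longrightarrow\quad\|\omega_t\|\le c_1. \tag{5.3}$$

For $b\ge2$, let $\mathcal K_b\subset\mathbb R^{nb}$ be the set of $(\omega_1,\dots,\omega_b)$ with all $\|\omega_t\|\le c_1$ and with steps $2,\dots,b$ admissible. Let $\mathcal K_b^0$ be the subset on which $\|\omega_1\|,\|\omega_b\|\le\delta$. Both are symmetric convex bodies containing $[-\delta,\delta]^{nb}$.

**Lemma 5.2.** *Both $(\operatorname{vol}\mathcal K_b)^{1/b}$ and $(\operatorname{vol}\mathcal K_b^0)^{1/b}$ tend to $\rho$. In particular $\rho\ge(2\delta)^n$.*

*Proof.* Use $(r_1,y_b,e_2,\dots,e_b)$ as coordinates. By (5.2) this preserves volume. Modulo $\mathbb Rv$, the points $y_b,\dots,y_1$ follow (5.1) with errors $e_b,\dots,e_2$. So the section of $\mathcal K_b$ at fixed $(r_1,y_b)$ has volume at most $s_{b-1}(y_b)$. By (5.3), equality holds if $|r_1|,\|y_b\|\le1$. In particular $\operatorname{vol}\mathcal K_b\le c\,s_{b-1}(0)$.

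For some $c'>0$, every $z$ with $\|z\|\le c'$ survives forever when all errors vanish. By convexity,
$$s_b(z)\ge(1-1/b)^{nb}s_b(0)\qquad\text{for }\|z\|\le c'/b.$$
Hence $\operatorname{vol}\mathcal K_{b+1}\ge c\,b^{-n}s_b(0)$.

Finally, a bounded number of translates of $[-\delta,\delta]^{2n}$ cover the range of $(\omega_1,\omega_b)$. The central one cuts out the largest volume, so $\operatorname{vol}\mathcal K_b^0\ge c\operatorname{vol}\mathcal K_b$. ∎

We next smooth these bodies. Smoothing every facet at a fixed resolution would change the volume by an exponential factor. Letting that resolution tend to zero would make the Fourier norm superexponential in $b$. We therefore limit the *total* resolution used, a truncation in the spirit of Brun's sieve.

For a function $\Phi$, let $\|\Phi\|_*$ be the sum of $\sup|\Phi|$ over the unit cubes of the integer grid. This norm is multiplicative on tensor products.

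**Lemma 5.3.** *There is a uniform $\Gamma$ with the following property. For $\mathcal K=\mathcal K_b$ or $\mathcal K_b^0$, there are even functions $f^\pm\in C_c^\infty(\mathbb R^{nb})$ such that*
$$0\le f^-\le1_{\mathcal K}\le f^+,\qquad\operatorname{supp}f^-\subset\operatorname{int}\mathcal K,$$
$$\int(f^+-f^-)\le\tfrac12\operatorname{vol}\mathcal K,\qquad\|\widehat{f^\pm}\|_*\le\Gamma^b .$$

*Proof.* All constants in this proof are uniform. Repeating forms if necessary, write
$$\mathcal K=\{|l_j|\le1,\ 1\le j\le Lb\}.$$
The forms are divided into $b$ groups of $L$, and group $t$ involves only $\omega_{t-1}$ and $\omega_t$. They include the bounds on the coordinates.

Fix a smooth even $\chi$, nonincreasing on $[0,\infty[$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $i\ge0$ put
$$\chi_i(t)=\chi(2^i(1-t^2)),\qquad\psi_i=(\chi_i-\chi_{i+1})1_{[-1,1]}.$$
The $\psi_i$ are smooth and nonnegative, with compact support in $]-1,1[$. On that interval $\chi_0=1$ and $\chi_i=\sum_{i'\ge i}\psi_{i'}$. The inequality $\|\hat\phi\|_{L^1}^2\le c\|\phi\|_{L^2}\|\phi'\|_{L^2}$ bounds $\|\hat\chi_i\|_{L^1}$ and $\|\hat\psi_i\|_{L^1}$ independently of $i$.

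For an integer $\Theta$ to be chosen, define the following sums over multi-indices $\mathbf i=(i_j)$:
$$f^-=\sum_{|\mathbf i|\le\Theta b}\ \prod_j\psi_{i_j}(l_j),\qquad f^+=f^-+\sum_{|\mathbf i|=\Theta b+1}\ \prod_j\chi_{i_j}(l_j).$$
Every multi-index of sum greater than $\Theta b$ dominates one of sum $\Theta b+1$. Hence $f^+\ge1$ on the interior of $\mathcal K$, and by continuity on $\mathcal K$. The assertions on the range and support of $f^-$ are immediate. The total number of terms is
$$\binom{\Theta b+1+Lb}{Lb}\le\big(3(\Theta+L+1)\big)^{Lb}.$$

Consider a term with $|\mathbf i|=\Theta b+1$. Select the largest $i_j$ in each group. Then keep either the even or the odd groups, so that the retained $i_j$ sum to at least $\Theta b/(2L)$. The retained forms involve disjoint sets of variables.

On the support of the term, $\|\omega\|\le2c_1$ and each $l_j$ lies in a set of measure at most $c2^{-i_j}$. The integral of the term is therefore at most $c^b2^{-\Theta b/(2L)}$. For a large uniform $\Theta$, these integrals sum to at most $\frac12(2\delta)^{nb}\le\frac12\operatorname{vol}\mathcal K$.

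Each term of $f^\pm$ is the Fourier transform of a measure of total variation at most $c^b$. With $\Theta$ fixed, the same holds for $f^\pm$. Moreover, $f^\pm$ is unchanged on multiplication by the $nb$-fold tensor power of $\chi(\cdot/2c_1)$. Every translate of the Fourier transform of this tensor power has $\|\cdot\|_*$ at most $c^b$. Taking the convolution proves the last assertion. ∎

### 5.3. From convex bodies to lattice paths

Call $\lambda$ *separated* if for every $\bar m$ there is $R$ such that
$$|\sigma(m)|\ge R^{-T},\qquad\text{where }\ \sigma(m):=\sum_{t=1}^T\beta^t\,m_t\cdot v,$$
for all $T\ge1$ and all nonzero $m=(m_1,\dots,m_T)\in\mathbb Z^{nT}$ with $\|m\|\le\bar m$. The next lemma is a standard argument, cf. [Hoc14].

**Lemma 5.4.** *The set $\mathcal E_v$ of non-separated $\lambda\in\,]0,1[$ has Hausdorff dimension zero.*

*Proof.* Fix $\bar m$ and $\lambda_1<1$. Let $t_0$ be the last index with $m_{t_0}\ne0$, and let $f(z)=\sum_{t\le t_0}(m_t\cdot v)z^{t_0-t}$. Then $|\sigma(m)|\ge|f(\lambda)|$. The coefficients of $f$ are bounded, and $|f(0)|$ is bounded below by rational independence.

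By Jensen's formula, $f$ has at most $N_0$ zeros in $|z|\le(1+\lambda_1)/2$, with $N_0$ independent of $m$ and $T$. Dividing them out and applying Harnack's inequality gives $|f(\lambda)|\ge c\prod_i|\lambda-z_i|$ for $\lambda\le\lambda_1$, where the $z_i$ are these zeros.

Thus, for $R>1$ and large $T$, the $\lambda\le\lambda_1$ at which the required inequality fails are covered by $N_0(2\bar m+1)^{nT}$ intervals of length $cR^{-T/N_0}$. Suppose no $R$ works for $\lambda$. Then either $\lambda$ is one of countably many roots, or for every $R$ the inequality fails for infinitely many $T$. Such $\lambda$ form a set of dimension at most $nN_0\log(2\bar m+1)/\log R$ for every $R$. Take the union over $\bar m$ and a sequence $\lambda_1\to1$. ∎

We use the following result. It is [Shm19, Theorem 6.2 and Lemma 1.7], with the $L^q$ exponent tending to infinity.

**Theorem (Shmerkin).** *Let $0<\vartheta<1$. Let $d_0,d_1,\dots$ be independent, identically distributed real digits taking finitely many values, with largest probability $p_{\max}<1$. Suppose that, for some $R$ and infinitely many $J$, distinct words of length $J$ give sums $\sum_{i<J}\vartheta^id_i$ at least $R^{-J}$ apart. Then for each $0<\alpha<\min\{1,\log p_{\max}/\log\vartheta\}$, the law of $\sum_{i\ge0}\vartheta^id_i$ gives every interval $I$ mass at most $c_\alpha|I|^\alpha$.*

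**Lemma 5.5.** *Let $\lambda$ be separated. Let $w:\mathbb Z^{n\ell}\to[0,1]$ satisfy $w(0)=1$ and $\sum w\le\beta^\ell$. Cut $m\in\mathbb Z^{n\ell J}$ into $J$ blocks $m^{(i)}\in\mathbb Z^{n\ell}$. Then, uniformly over unit intervals $I$,*
$$\sum_{m:\ \sigma(m)\in I}\ \prod_{i=1}^Jw(m^{(i)})\le\exp(o(J)).$$

*Proof.* Given $\epsilon>0$, choose a finite set $\mathcal A\ni0$ outside which $w$ has total mass at most $\epsilon$. Let $S=\sum_{\mathcal A}w\in[1,\beta^\ell]$.

First restrict all blocks to $\mathcal A$. If $S=1$, the restricted sum is at most $1$. Otherwise apply Shmerkin's theorem with $\vartheta=\lambda^\ell$, digits $\sigma(\mathbf a)$ and probabilities $w(\mathbf a)/S$, for $\mathbf a\in\mathcal A$. We have
$$\vartheta^{J-1}\sigma(m)=\sum_i\vartheta^{J-i}\sigma(m^{(i)}).$$
So the condition $\sigma(m)\in I$ confines the infinite series to an interval of length $c\vartheta^J$. The restricted sum is thus at most $cS^J\vartheta^{\alpha J}$, for any $\alpha<\log S/\log\beta^\ell$. In particular it is at most $c(1+\epsilon)^J$.

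Now fix the positions and values of the blocks outside $\mathcal A$. Replacing these blocks by $0$, which has weight $1$, only translates $I$. So the same bound applies to the sum over the other blocks. Summing over the fixed blocks costs a further factor of at most $(1+\epsilon)^J$. ∎

Let $\ell=b+1$ and $T=J\ell$. Fix $k_0\in\mathbb R^n$ and arbitrary cosets $\Lambda_1,\dots,\Lambda_T$ of $\mathbb Z^n$. A *lattice path* is a path from $k_0$ with $k_t\in\Lambda_t$ for $t\ge1$.

For a probability density $q\in C_c^\infty(\mathbb R^n)$ and a complex-valued $p\in C_c^\infty(\mathbb R^{nb})$, set
$$Z_J(p)=\lambda^T\sum_{\text{lattice paths}}\ \prod_{i=0}^{J-1}q(\omega_{i\ell+1})\,p(\omega_{i\ell+2},\dots,\omega_{i\ell+\ell}).$$

**Proposition 5.6.** *Let $\lambda$ be separated. There is $c_q$, depending only on $q$, with the following property. Let $\Phi:\mathbb R^{nb}\to[0,1]$ satisfy $\Phi(0)=1$ and*
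$$c_q4^{n\ell}\|\Phi\|_*\le\beta^\ell. \tag{5.4}$$
*Then $|Z_J(p)|\le\exp(o(J))$, uniformly over $k_0$, the cosets, and all $p$ with $|\hat p|\le\Phi$.*

*Proof.* We apply Poisson summation in $(k_1,\dots,k_T)$. The change of variables to $(\omega_1,\dots,\omega_T)$ has Jacobian $\lambda^T$, and
$$x_t=\beta^tx_0-\sum_{s\le t}\beta^{t-s+1}r_s .$$
Let $m_t'$ denote the first $n-1$ entries of $m_t$. Up to a constant, $\sum m_t\cdot k_t$ equals $\sum\xi_t\cdot\omega_t$, where
$$\xi_t=(-\sigma_t,m_t'),\qquad\sigma_t=\beta(m_t\cdot v+\sigma_{t+1}) \tag{5.5}$$
and $\sigma_{T+1}=0$. In particular $\sigma_1=\sigma(m)$. The cosets and $k_0$ contribute only phases, so
$$|Z_J(p)|\le\sum_{m\in\mathbb Z^{nT}}\prod_i|\hat q(\xi_{i\ell+1})|\,\Phi(\xi_{i\ell+2},\dots,\xi_{i\ell+\ell}).$$

Let $\varphi(\sigma)=\sup_{y}|\hat q(-\sigma,y)|^{1/2}$. This function decays rapidly, and $\varphi\le\varphi(0)=1$. In each block use $|\hat q(\xi_t)|\le\varphi(\sigma_t)|\hat q(\xi_t)|^{1/2}$, and move the factor $\varphi$ to the preceding block. This gives
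$$|Z_J(p)|\le\sum_m\varphi(\sigma(m))\prod_iw(m^{(i)}),$$
where
$$w(m_1,\dots,m_\ell)=\sup\ |\hat q(\xi_1)|^{1/2}\,\Phi(\xi_2,\dots,\xi_\ell)\,\varphi(\sigma_{\ell+1}).$$
The supremum is over all real $\sigma_1,\dots,\sigma_{\ell+1}$ related by (5.5). Clearly $w\le1=w(0)$.

Suppose $(\xi_1,\dots,\xi_\ell,\sigma_{\ell+1})$ lies in a given unit cube. Then each $m_t'$ has at most $2^{n-1}$ values. Also $m_t\cdot v=\lambda\sigma_t-\sigma_{t+1}$ lies in an interval of length $2$, which leaves at most three values for the last entry of $m_t$. Hence
$$\sum w\le c_q4^{n\ell}\|\Phi\|_*,\qquad c_q=\||\hat q|^{1/2}\|_*\|\varphi\|_*.$$
Apply Lemma 5.5 on each unit interval of values of $\sigma(m)$, and use $\|\varphi\|_*<\infty$. ∎

Proposition 5.6 is only an upper bound. To obtain a lower bound, we join the density of interest analytically to one for which $Z_J=1$ exactly.

**Proposition 5.7.** *There is a uniform $\lambda_0\in\,]0,(2\delta)^n[$ with the following property. Let $\lambda<\lambda_0$ be separated and let $\epsilon>0$. Then there are $\ell$ and $\epsilon'>0$ such that, for all large multiples $T$ of $\ell$ and all cosets:*

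*(i) for any $k_0$, at most $(\beta\rho)^Te^{\epsilon T}$ lattice paths have all steps admissible and all $\|\omega_t\|\le c_1$;*

*(ii) if $\|y_0\|\le\delta$, at least $(\beta\rho)^Te^{-\epsilon T}$ of these paths satisfy every admissibility inequality in the stronger form $|l|\le1-\epsilon'$.*

*Proof.* In both parts we will have $\|\Phi\|_*\le\Gamma_1^b$ for a uniform $\Gamma_1$, and $q$ will not depend on $b$. So (5.4) holds for all large $b$ once $\beta>4^n\Gamma_1$.

(i) Take $q$ positive on $[-c_1,c_1]^n$. Take $p=f^+/\int f^+$ for the body $\mathcal K_b$, and $\Phi=|\hat p|$. Then $\|\Phi\|_*\le\Gamma^b(2\delta)^{-nb}$. By Proposition 5.6, the number of paths is at most
$$\beta^T(c\operatorname{vol}\mathcal K_b)^J\exp(o(J)),$$
with $c$ independent of $b$. Take $b$ large and use Lemma 5.2.

(ii) Given $k_{t-1}$, the vector $\omega_t$ ranges over a coset of the lattice
$$\Lambda=\{(-\lambda j,\ m'-jv'):j\in\mathbb Z,\ m'\in\mathbb Z^{n-1}\},$$
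where $v=(v',1)$. This lattice has covolume $\lambda$. The multiples of $v'$ are dense modulo $\mathbb Z^{n-1}$, so sufficiently long runs of consecutive multiples are as dense as we wish. Hence the covering radius of $\Lambda$ tends to zero with $\lambda$. For $\lambda$ below a uniform threshold, its Voronoi cell $\mathcal V$ lies in $[-\delta/4,\delta/4]^n$.

Fix a smooth even probability density $q_0$ supported in the same cube, and let $q=q_0*(\beta1_{\mathcal V})$. Then $q$ is even and $|\hat q|\le|\hat q_0|$. Since the translates of $\mathcal V$ tile space, $q$ sums to $\beta$ over every coset of $\Lambda$. Put $p_0=q^{\otimes b}$. Summing over $k_T$, then over $k_{T-1}$, and so on, we obtain
$$Z_J(p_0)=1. \tag{5.6}$$

Let $p_1=f^-/\int f^-$ for the body $\mathcal K_b^0$, and let $p_\zeta=(1-\zeta)p_0+\zeta p_1$ for $\zeta\in\mathbb C$. Both $p_0$ and $p_1$ are smooth even probability densities. So there are $c,c'>0$, which may depend on $b$, such that
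$$|\hat p_0(\xi)|,\ |\hat p_1(\xi)|\le1-c\min(1,\|\xi\|^2),$$
$$|\hat p_1(\xi)-\hat p_0(\xi)|\le c'\min(1,\|\xi\|^2).$$
It follows that, for $\zeta$ in a convex complex neighbourhood $\Omega$ of $[0,1]$,
$$|\hat p_\zeta|\le\Phi:=\min(1,\,2|\hat p_0|+2|\hat p_1|).$$
Here $\|\Phi\|_*\le2\|\hat q_0\|_*^b+4\Gamma^b(2\delta)^{-nb}$, as required. By Proposition 5.6, the polynomial $\zeta\mapsto Z_J(p_\zeta)$ is bounded by $\exp(o(J))$ on $\Omega$.

Choose a closed disc $\Delta\subset\Omega\setminus\{0\}$ centred at $1$, so small that $\sup|p_\zeta|\le2/\int f^-$ for $\zeta\in\Delta$. Let $\varpi>0$ be the harmonic measure of $\partial\Delta$ in $\Omega\setminus\Delta$, seen from $0$. It does not depend on $J$. By (5.6) and the subharmonicity of $\log|Z_J(p_\zeta)|$,
$$0\le\varpi\log\max_\Delta|Z_J(p_\zeta)|+o(J).$$
So $|Z_J(p_\zeta)|\ge\exp(-o(J))$ for some $\zeta\in\Delta$. The number of nonzero terms in this sum is therefore at least
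$$\beta^T\left(\frac{\operatorname{vol}\mathcal K_b^0}{4\sup q}\right)^J\exp(-o(J)).$$

Consider the path of a nonzero term. The first two steps of each block of length $\ell$ satisfy $|l|\le\frac12$, because all variables involved are bounded by $\delta$. The other steps have a margin $\epsilon'$ independent of $J$, because $p_0$ and $p_1$ have compact support in the interior of $\mathcal K_b^0$. Take $b$ large and use Lemma 5.2. ∎

### 5.4. From lattice paths to the controller

**Theorem 5.8.** *Let $v\in\mathbb R^n$ have rationally independent entries and let $\gamma<1$. There are $\lambda_0=\lambda_0(v,\gamma)>0$ and a set $\mathcal E_v$ of Hausdorff dimension zero with the following property. Suppose that:*

- *$\|F\|\le\gamma$;*
- *$v\in V$ and $Fv=\lambda v$, with $\lambda\in\,]0,\lambda_0[\,\setminus\mathcal E_v$;*
- *the other $d-1$ eigenvalues of $F|_V$, counted with multiplicity, have modulus less than $\lambda$.*

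*Then, as $\eta\to0$ with $\mu/\eta\to0$,*
$$\frac{\log\operatorname{card}N(\eta,\mu)}{\log(1/\eta)}\longrightarrow d-\frac{\log\rho}{\log\lambda}.$$
*If $d<n$, the limit lies strictly between $d-1$ and $d$.*

*Proof.* Write $V=\mathbb Rv\oplus V'$ with $V'$ invariant. Then $\|F^T|_{V'}\|=o(\lambda^T)$. Fix $\epsilon>0$ and take $\ell,\epsilon'$ from Proposition 5.7.

*Upper bound.* Choose $t_0$ with $\gamma^{t_0}c_0\le1$. By Lemma 4.1 and (4.1), $g^{t_0}$ maps $N(\eta,\mu)$ into its subset $N'$ of points within $D+1$ of $V$. The fibres of this map have bounded size, since $F$ is invertible. So it suffices to count $N'$.

Fix a $1$-dense lattice in $V'$. Each $k\in N'$ lies within $D+2$ of $x'+\mathbb Rv$, for one of $O(h^{1-d})$ points $x'$ of this lattice. Let $T$ be the least multiple of $\ell$ with $\beta^T\ge1/h$, and put
$$k_t=g^{T-t}(k)-F^{T-t}x'.$$
This is a lattice path for the cosets $\mathbb Z^n-F^{T-t}x'$. Its steps are admissible by (2.1), because $M$ vanishes on $V$. By (4.1) and (5.3), $\|\omega_t\|\le c_1$.

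The integer vector $g^T(k)$ is bounded independently of $h$. So $k_0$ has boundedly many values for each $x'$, and Proposition 5.7(i) gives
$$\operatorname{card}N(\eta,\mu)\le c\,h^{1-d}(\beta\rho)^Te^{\epsilon T}.$$

*Lower bound.* Fix a small $a'>0$, and let $T$ be the greatest multiple of $\ell$ with $\beta^T\le a'/h$. Choose a lattice in $V'$ so coarse that the lines $x'+\mathbb Rv$ through its points are more than $2c_1$ apart. It has at least $c\,h^{1-d}$ points $x'$ with $\|x'\|\le a'/h$.

For each such point take $k_0=-F^Tx'$ and the cosets $\mathbb Z^n-F^{T-t}x'$. As $\eta\to0$, $k_0$ tends to zero uniformly in $x'$, so Proposition 5.7(ii) applies. For each path it provides, put
$$\bar k_t=k_t+F^{T-t}x'\in\mathbb Z^n .$$
Then $\bar k_0=0$. Since $x_t=\beta(x_{t-1}-r_t)$, we have $h\|\bar k_t\|\le ca'$, with $c$ independent of $a'$.

The margin gives $e_t\in(1-\epsilon')\bar E$, so $g(\bar k_t)=\bar k_{t-1}$. It also gives $\Pi e_t-M\bar k_t=\Pi e'$ for some $e'\in(1-\epsilon')\bar E$. Hence there is an input $u$ with
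$$Bu/h=e'-e_t+(F-A)\bar k_t,\qquad\|u\|\le c(a'+h).$$
This input satisfies $A\bar k_t+Bu/h-\bar k_{t-1}=e'$.

For small $a'$ and $\eta$, all these states and inputs lie well inside $X$ and $U$. Rounding $u$ to $[U]_{2\mu}$ changes $Bu/h$ by at most $\|B\|\mu/h$, which is eventually less than $\epsilon'/2$. So every $\bar k_t$ with $t\ge1$ is matched. The state $0$ is fixed by $g$ and matched by $u=0$. Therefore $\bar k_T\in N(\eta,\mu)$.

The point $\bar k_T$ lies within $c_1$ of $x'+\mathbb Rv$, so it determines $x'$. It then determines the whole path through $g$. Thus
$$\operatorname{card}N(\eta,\mu)\ge c\,h^{1-d}(\beta\rho)^Te^{-\epsilon T}.$$

In both bounds $T=\log(1/h)/\log\beta+O(1)$. Letting $\epsilon\to0$ gives the limit. If $d<n$, then $\lambda<(2\delta)^n\le\rho<1$, which proves the last claim. ∎

## 6. Recovering the Trackable States

The loss comes from requiring the plant to reproduce one particular rounding of the specification. As robust completeness results such as [Liu18] suggest, a tolerance of boundedly many cells removes it.

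Let $r=1/(1-\|A\|)$. Let $S_q^+$ have a transition $k\to k'$ whenever $\|Fk-k'\|\le2r$.

**Proposition 6.1.** *Let $\eta$ be small and let $\mu\le\eta/\max(1,\|B\|)$. Then $Nb(S_p\parallel_0S_q^+)$ has $\Theta(\eta^{-d})$ states, including every lattice state within $rh$ of $V_a$. Each of its runs stays within $2rh/(1-\|F\|)$ of the sampled specification trajectory with the same initial state.*

*Proof.* Let $hx\in V_a$ and $\|k-x\|\le r$. Choose $u\in[U]_{2\mu}$ within $\mu$ of $hKx$, and put $k'=\lfloor Ak+Bu/h\rceil$. Then
$$\|k'-Fx\|\le\|A\|r+\tfrac12+\tfrac12=r.$$
Hence $\|Fk-k'\|\le2r$. Since $hFx\in V_a$, the stated set is non-blocking. It has at least $c\eta^{-d}$ elements.

Summing the errors along a run gives the tracking bound. With this bound in place of (4.1), the proof of Lemma 4.1 gives at most $c\eta^{-d}$ states. ∎

## 7. Examples

In both examples $A_p=-I$ and $B_p=(1,0)^\top$. The zero input reproduces every sampled specification trajectory in $V$.

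### 7.1. A nonresonant family

Let $0<\alpha<1$ be irrational and let
$$A_q=\begin{pmatrix}-1&0\\ \alpha&-2\end{pmatrix}.$$
Then $V=\mathbb R(1,\alpha)$ and $\lambda=\|F\|=e^{-\tau}$. Theorem 4.4 applies for all but countably many sampling times. For instance, it applies to $\alpha=1/\sqrt2$ and every rational $\tau>0$, because $e^{-\tau}$ is then transcendental. Theorem 5.8 applies for all large $\tau$ outside a set of Hausdorff dimension zero.

### 7.2. A dimension computed by hand

Fractional dimensions also occur with rational data, to which Theorem 5.8 does not apply. Let $\tau=\ln3$, so that $A=I/3$, and choose $A_q$ with
$$F=\begin{pmatrix}1/3&0\\-2/5&8/15\end{pmatrix}.$$
Then $V=\mathbb R(1,2)$.

Write $k=3k'+(d_1,d_2)$ with $d_i\in\{-1,0,1\}$. Put $y=k_2-2k_1$ and $y'=k_2'-2k_1'$, so that $y=3y'+d_2-2d_1$. The input cannot affect the second coordinate, and $u=0$ matches the first. So, apart from the constraint of lying in $X$, the state $k$ is matched exactly when
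$$|d_2/3+y/5|<1/2,$$
and in that case $g(k)=k'$.

Checking the nine digit pairs gives the matched predecessors of $k'$, one for each listed value of $y$. Negative values of $y'$ are symmetric.

| $y'$ | $y$ |
|---|---|
| $0$ | $0,\ \pm1,\ \pm2$ |
| $1$ | $0,\ 1,\ 2,\ 4$ |
| $2$ | $3$ |
| $\ge3$ | none |

Long chains of predecessors stay in $|y|\le1$, except for their last two states. They are counted by the matrix $\left(\begin{smallmatrix}1&2\\1&1\end{smallmatrix}\right)$, whose spectral radius is $1+\sqrt2$. The map $k\mapsto k'$ reaches $0$ within $T$ steps exactly when $\|k\|\le(3^T-1)/2$. Hence, for every $\mu$,
$$\operatorname{card}N(\eta,\mu)=\Theta(\eta^{-s}),\qquad s=\frac{\log(1+\sqrt2)}{\log3}\approx0.802 .$$

## 8. Discussion

A controller that is maximal at the symbolic layer can keep a vanishing fraction of what the plant is able to track. Under the assumptions of Theorem 5.8, the lost dimension equals the escape rate $-\log\rho$ of the rounding process divided by the contraction rate $-\log\lambda$. A small controller may therefore reflect lost trajectories as well as an economical representation. This does not affect the correctness results of [PBD10].

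The power saving of Theorem 4.4 holds for all contraction rates. The exact formula is proved only for a small, positive, simple dominant eigenvalue, and we have not estimated $\lambda_0$. For $d=1$ the formula cannot hold when $\rho<\lambda$, since its value would be negative. Whether it holds for almost every system with $\rho>\lambda$ remains open, as do the cases of oscillating dominant modes and nonlinear systems.

## Appendix: Notation

The symbol $\|\cdot\|$ denotes the infinity norm and the induced matrix norm. The set $[U]_{2\mu}$ consists of the points of $U$ whose entries are integer multiples of $2\mu$. The closure of $E$ is $\bar E$. The Fourier transform is $\hat f(\xi)=\int f(\omega)e^{-2\pi i\xi\cdot\omega}d\omega$. For a multi-index, $|\mathbf i|$ is the sum of its entries. The letters $c,c'$ denote positive constants, independent of $\eta$, $\mu$, $J$ and $T$, whose values may change from line to line.
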